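# A second-moment analysis of the dynamical Bethe-Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the dynamical Bethe-Hessian and non-backtracking matrices of a sparse, degree-corrected block model whose labels evolve in time. Dall'Amico, Couillet and Tremblay described their spectra by a heuristic argument. We give a short proof that locates the bulk and the isolated eigenvalues and shows that the eigenvectors carry the labels down to the predicted threshold. The eigenvalue equation is expanded along self-avoiding paths and stopped at the first cycle, so that second moments replace the trace method. We also show that the claimed equality between the numbers of isolated eigenvalues of the two matrices can fail, and we correct it.

## 1 Introduction

On sparse graphs, spectral community detection relies on the non-backtracking matrix [3] and on its symmetric companion, the Bethe-Hessian [4]. When the communities change over time, the snapshots can be joined by edges between successive copies of each node. Ghasemian et al. [2] predicted a detectability threshold for this model. Dall'Amico, Couillet and Tremblay [1] then introduced a dynamical Bethe-Hessian, and their main result, Proposition 1, asserts that it reaches this threshold. Their argument assumes the separation between bulk and isolated eigenvalues (their Assumption 1) and finds the positions by a heuristic computation.

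The rigorous results known to us concern a single snapshot. The non-backtracking spectrum was determined by Bordenave, Lelarge and Massoulié [5], with extensions to bounded degree corrections [6] and weighted graphs [7]. These proofs use traces of high powers, a decomposition into tangle-free paths, and branching process estimates at logarithmic depth. Work on the Bethe-Hessian [8, 9] takes that theorem as an input. Dong and McKenzie recently obtained the number of negative outliers for every mean degree above one, through the 2-core [10], and then their eigenvectors, through a transfer operator on the limiting tree [11].

This article uses none of these results. Specifically:

1. We control the non-backtracking spectrum by one finite expansion and a second-moment bound. No tangles are removed, and the degree corrections may be unbounded.
2. We deduce the spectrum of the Bethe-Hessian and the correlation of its eigenvectors with the labels, using one matrix inequality and test vectors of bounded depth.
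3. We show by examples where the statement of [1] has to be amended.

Several ingredients come from elsewhere. Self-avoiding paths were used for community detection by Massoulié [12], and centered ones with second moments by Hopkins and Steurer [13]. The closest precedent for our expansion is the approximation of a resolvent by self-avoiding paths in the Sherrington–Kirkpatrick model [14], together with the Frobenius bounds of [15]. Reducing outliers to a determinant of fixed size is standard [16]. Test vectors made of orthogonal increments on a tree appear in [10], and our linear cutoff is the one familiar from recurrence proofs for random walks.

**Notations.** "With high probability" is abbreviated whp. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability. The spectral radius is $\rho(\cdot)$, and $\succeq$ is the positive semidefinite order. Constants $C$ and $\delta>0$ do not depend on $n$ and may change from line to line.

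## 2 Model and setting

### 2.1 The dynamical block model

Fix $T\ge1$, $\eta\in[0,1)$ and $c_{\rm in}>c_{\rm out}\ge0$. Put $c=(c_{\rm in}+c_{\rm out})/2$ and $\lambda=(c_{\rm in}-c_{\rm out})/(2c)$.

There are $n$ *sites*, each with one *node* at each time $1,\dots,T$. The letters $i,j,l$ denote nodes. A node has a label $\sigma_i=\pm1$ and inherits the weight $\theta_i\ge0$ of its site. Independently at each site, the labels form a symmetric stationary Markov chain with correlation $\eta^{|t-t'|}$.

Successive nodes of a site are joined by a *temporal edge*. Given the labels, distinct nodes living at the same time are joined by a *spatial edge*, independently, with probability
$$P_{ij}=\frac{c\,\theta_i\theta_j(1+\lambda\sigma_i\sigma_j)}{n}.$$
We use the same formula for $P_{ii}$ and set $P_{ij}=0$ across different times. The adjacency and degree matrices of the spatial edges are $A$ and $D$.

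**Assumption 1.** The empirical law of the weights converges, together with its first two moments, to the law of a variable $\theta$ with $\mathbb E\theta=1$ and $\mathbb E\theta^2=\Phi<\infty$. Moreover $c\Phi>1$.

This covers i.i.d. weights of finite variance. Along subsequences, it covers all weights whose squares are uniformly integrable. Section 4 shows that uniform integrability cannot be dropped. We write
$$\vartheta_i=1+\theta_i,\qquad \varepsilon_n=\frac{\max_i\vartheta_i}{\sqrt n}\to0,\qquad \Psi=\frac1n\sum_i\vartheta_i^3\le C\varepsilon_n\sqrt n .$$

### 2.2 The detectability threshold

Let $K(x)=(x^{|t-t'|})_{t,t'\le T}$ and $\mathbf K(x)=I_n\otimes K(x)$. The signal strength is $\alpha=\lambda\sqrt{c\Phi}$. In [1], the threshold $\alpha_c$ is the value of $\bar\alpha$ at which the map
$$M_T:\ (b_t,s_t,f_t)_t\mapsto\big(\eta^2b_{t-1}+\bar\alpha^2s_{t-1},\ \ \eta^2b_t+\bar\alpha^2s_t+\eta^2f_t,\ \ \bar\alpha^2s_{t+1}+\eta^2f_{t+1}\big)_t$$
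has spectral radius one. Out-of-range terms are zero.

Eliminating $b$ and $f$ gives $\det(I-zM_T)=\det(I-z\bar\alpha^2K(z\eta^2))$. By Perron–Frobenius, $1/\rho(M_T)$ is the smallest positive zero of this polynomial. Hence $\alpha_c^{-2}=\rho(K(\eta^2))$. The parameter $\lambda_d$ of [1] is therefore
$$\xi=\frac{\alpha_c}{\sqrt{c\Phi}}<1,\qquad\text{so that}\qquad \xi^2c\Phi\,\rho(K(\eta^2))=1. \tag{1}$$

## 3 Main results

### 3.1 The two matrices

Let $W_{ij}$ equal $\xi$ on spatial edges, $\eta$ on temporal edges, and $0$ elsewhere. The non-backtracking matrix acts on directed edges by $(Bg)_{ij}=\sum_{l\ne i}W_{jl}g_{jl}$. For $|z|\le1$, define $H(z)$ by
$$(H(z)v)_i=v_i-\sum_jy_{ij},\qquad y_{ij}=\frac{zW_{ij}(v_j-zW_{ij}v_i)}{1-z^2W_{ij}^2}=zW_{ij}(v_j-y_{ji}). \tag{2}$$

On a tree, let $v_j$ be the product of the weights $zW$ along the path from a root $o$ to $j$. Then $y_{ij}$ equals $v_i$ if $j$ is the parent of $i$ and vanishes otherwise, so $H(z)v=e_o$. Applying this to the temporal paths gives
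$$H(z)=\mathbf K(z\eta)^{-1}+\frac{z^2\xi^2D-z\xi A}{1-z^2\xi^2}. \tag{3}$$
Thus $B$ and $H=H(1)$ are the matrices $B_{\lambda_d,\eta}$ and $H_{\lambda_d,\eta}$ of [1].

We use the weighted Ihara–Bass formula [17]:
$$\det(I-zB)=\det H(z)\prod_{\text{edges }e}(1-z^2W_e^2). \tag{4}$$
If $H(z)v=0$, then (2) shows that $g_{ij}=v_j-y_{ji}$ satisfies $zBg=g$. Its *node vector* $(\sum_jW_{ij}g_{ij})_i$ equals $v/z$. As in [1], this is the vector that we compare with the labels.

A connected graph with at most one cycle has $\rho(B)<1$, because the weights are below one. On such a graph, $H(z)$ is invertible for $|z|\le1$, and $H\succ0$ by continuity from $H(0)=I$.

### 3.2 Spectrum and community detectability

The limiting behavior is governed by a $2T\times2T$ matrix and its determinant:
$$\Gamma(z)=z\xi c\Phi\begin{pmatrix}K(z\eta)&0\\0&\lambda K(z\eta^2)\end{pmatrix},\qquad p(z)=\det(I-\Gamma(z)).$$
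Let $m$ be the number of eigenvalues of $\Gamma(1)$ above $1$. Let $m'$ be the number of zeros of $p$ in $(0,1)$. All counts are with multiplicity.

**Theorem 1.** *Under Assumption 1, the following hold as $n\to\infty$.*

*(i) For each zero $z$ of $p$ with $|z|<1$, an eigenvalue of $B$ converges in probability to $1/z$, with matching multiplicities. These are the isolated eigenvalues. All the others have modulus at most $1+o_P(1)$.*

*(ii) The eigenvalues $\nu_1\le\nu_2\le\cdots$ of $H$ satisfy $\nu_m\le-\delta$ whp and $\nu_{m+1}\ge-o_P(1)$. For every $\epsilon>0$, whp a positive fraction of them lie in $(0,\epsilon)$. So $H$ has exactly $m$ isolated negative eigenvalues, and its bulk has left edge $0$.*

*(iii) The number $m_B$ of real isolated eigenvalues of $B$ above $1$ satisfies $m\le m_B\le m'$ whp. If the zeros of $p$ in $(0,1)$ are simple, then $m_B=m'$ whp. In particular $m_B=m$ whenever $m'=m$, which holds for instance if $T=1$ or $\eta\le\sqrt2-1$.*

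*(iv) If $\alpha>\alpha_c$, then whp one of the first $m$ eigenvectors $v$ of $H$ satisfies $|\langle v,\sigma\rangle|\ge\delta\|v\|\|\sigma\|$.*

*(v) Let $\alpha>\alpha_c$. If $m'>m$, exclude a finite set of values of $\lambda$, determined by $T$, $\eta$ and $c\Phi$. Then whp $B$ has a real isolated eigenvalue above $1$ with a node vector $v$ such that*
$$\frac{\|v\|\|\sigma\|}{|\langle v,\sigma\rangle|}=O_P(\sqrt\Psi).$$
*The correlation is thus of order one when the weights have a bounded third moment.*

The positions in (i) are those predicted in [1, Proposition 2].

### 3.3 The centered Bethe-Hessian

Let $U$ be the $nT\times2T$ matrix whose row at a node $i$ of time $t$ is $\sqrt{\xi c/n}\,\theta_i\,(e_t^\top,\ \sqrt\lambda\,\sigma_ie_t^\top)$. Then $UU^\top=\xi P$ and $\|U\|\le C$. Since $\varepsilon_n\to0$, Chebyshev's inequality gives, in probability and uniformly for $|x|\le1$,
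$$U^\top\mathbf K(x)U\to\xi c\Phi\,\mathrm{diag}\big(K(x),\lambda K(x\eta)\big),\qquad \frac{\sigma^\top\mathbf K(x)U}{\sqrt n}\to\sqrt{\xi c\lambda}\,\big(0,\ \mathbf 1^\top K(x\eta)\big). \tag{5}$$

Set $\bar H(z)=H(z)+zUU^\top$ and $\|f\|_\vartheta^2=\sum_i\vartheta_i|f_i|^2$. The central estimate says that, once centered, the spatial edges have no effect on the inverse in fixed directions.

**Proposition 1.** *Fix $r\in(0,1)$. Whp, $\bar H(z)$ is invertible for all $|z|\le r$. Uniformly on this disk,*
$$\|\bar H(z)^{-1}U\|=O_P(\sqrt\Psi),\qquad \big\|f^\top\big(\bar H(z)^{-1}-\mathbf K(z\eta)\big)U\big\|=O_P\big(\|f\|_\vartheta\sqrt{\Psi/n}\big),$$
*for any vector $f$ that depends only on the weights and labels.*

Appendix A proves Proposition 1, and Appendix B deduces Theorem 1.

## 4 Comparison with the original statement

Proposition 1 of [1] consists of (i), (ii), the equality $m_B=m$, and the existence of informative eigenvectors. As in [9, 10], we call an eigenvalue isolated when it stays away from the bulk. We do not assert the sign of the vanishing quantity $\nu_{m+1}$; simulations reported in [10] suggest that it is negative with non-vanishing probability.

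Three examples explain the remaining differences.

**The equality $m_B=m$ can fail.** Take $T=2$, $\eta=0.9$, $c\Phi=45.25$ and $\lambda=0.2$. Then $\xi c\Phi=5$ and $\alpha>\alpha_c$. The eigenvalues of $\Gamma(z)$ are
$$5z(1\pm0.9z),\qquad z(1\pm0.81z).$$
At $z=1$ they equal $9.5,\ 0.5,\ 1.81,\ 0.19$, so $m=2$. The branch $5z(1-0.9z)$ crosses $1$ twice, at $1/z=(5\pm\sqrt7)/2$. Thus $p$ has four simple zeros in $(0,1)$, and $m_B=4$ whp. When the zeros are simple, $m'=m$ is necessary and sufficient for the equality claimed in [1].

**A bound on $\Phi$ alone is not enough.** Let $cT<1$. Give one site the weight $\sqrt{(\Phi-1)n}$ and the others the weight $1-o(1)$, with $\Phi$ so large that $\alpha>1$.

Without the heavy site, the graph is subcritical. The component of that site therefore has $O_P(\sqrt n)$ nodes, and whp every other component has at most one cycle. By Section 3.1, all negative eigenvectors of $H$ and all outlying eigenvectors of $B$ are supported on the heavy component. Their correlation with $\sigma$ tends to zero.

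**The factor $\sqrt\Psi$ in (v) is sharp.** Let $T=1$ and $\lambda<1$. Take $\theta_1=n^\beta$ with $1/3<\beta<1/2$, and the other weights $1-o(1)$. Then $\Psi\asymp n^{3\beta-1}$.

By Appendix B.3, an isolated eigenvalue has node vector proportional to $v=\bar H(z)^{-1}Ua$, where $a$ is close to a coordinate vector. Proposition 1 gives $|v_1|\asymp n^{\beta-1/2}$ and $\langle v,\sigma\rangle=O_P(\sqrt n)$. The first row of $H(z)v=0$ and Cauchy–Schwarz give
$$\|v\|\ge z\xi\sqrt{D_{11}}\,|v_1|\asymp\sqrt\Psi .$$
The correlation is therefore $O_P(\Psi^{-1/2})$, which tends to zero. This localization is known in the physics literature [18]. By (iv), the Bethe-Hessian still has an informative eigenvector.

## 5 Concluding remarks

Beyond textbook tools, the proof uses only the Ihara–Bass formula and the local convergence of the graph to a Poisson tree. For $T=1$, it gives a second-moment proof of the two-class non-backtracking eigenvalue theorem of [5].

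One case is left open. At the finitely many values of $\lambda$ excluded in (v), an informative eigenvalue of $B$ meets an uninformative one, and the pair might leave the real axis. This can happen only when $m'>m$, and parts (i)–(iv) hold there too.

# Supplementary material

## A Proof of Proposition 1

We condition on the labels. By (1) and (5), we may assume $\xi\|U^\top\mathbf K(\eta^2)U\|\le r^{-1/2}$. Constants may depend on $r$.

Put $\bar W=W-\xi P$. Since $\max P_{ij}\le C\varepsilon_n^2$, we have $|W_{ij}|\le2|\bar W_{ij}|$ for large $n$. For $|z|\le r$ and a vector $v$, with $y$ given by (2), set
$$N^2=\sum_i\vartheta_i\Big(|v_i|^2+\sum_j|y_{ij}|^2\Big).$$

### A.1 Expansion along self-avoiding paths

A *step* is either a temporal edge or a pair of distinct nodes at the same time. The latter is called *spatial*, whether or not it is an edge of the graph. A *path* $\gamma=(i_0,\dots,i_k)$ is a sequence of distinct nodes joined by steps. It is *temporal* if it has no spatial step, which includes the case $k=0$. Write $|\gamma|=k$, and let $\bar W_\gamma$ be the product of $\bar W$ over its steps.

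Suppose that $\bar H(z)v=b$, that is,
$$v_j=b_j+\sum_ly_{jl}-z\xi(Pv)_j.$$
For a path ending at $j=i_k$, let $x_\gamma=v_j-y_{j\,i_{k-1}}$, with $x_\gamma=v_j$ if $k=0$. Substitute $y_{jl}=zW_{jl}(v_l-y_{lj})$ and sort the terms by the position of $l$ relative to $\gamma$. This gives
$$x_\gamma=b_j+z\sum_{l\notin\gamma}\bar W_{jl}\,x_{\gamma l}+z(R_\gamma+R'_\gamma),$$
where $\gamma l$ is $\gamma$ extended by $l$, and
$$R_\gamma=\sum_{l\in\{i_0,\dots,i_{k-2}\}}\big(\bar W_{jl}v_l-W_{jl}y_{lj}\big),\qquad R'_\gamma=-\xi\sum_{l\in\{i_{k-1},i_k\}}P_{jl}v_l-\xi\sum_{l\notin\gamma}P_{jl}y_{lj}.$$
The term $R_\gamma$ closes a cycle, while $R'_\gamma$ comes from the centering.

Paths cannot be extended forever, so iterating gives the finite identity
$$v_i=\sum_{\gamma:\ i_0=i}z^{|\gamma|}\bar W_\gamma\big(b_{i_k}+zR_\gamma+zR'_\gamma\big). \tag{6}$$
The temporal paths contribute $(\mathbf K(z\eta)b)_i$ through the term $b_{i_k}$.

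The part of (6) with $i_1=j$ equals $z\bar W_{ij}x_{(i,j)}$, whereas $y_{ij}=zW_{ij}x_{(i,j)}$. Define
$$E_\gamma=\sqrt{\vartheta_{i_0}}\,(e_{i_0}\oplus e_{i_0i_1}),$$
a vector indexed by nodes and ordered pairs of nodes, whose second component is zero if $k=0$. Then
$$N\le2\Big\|\sum_\gamma z^{|\gamma|}\bar W_\gamma\big(b_{i_k}+zR_\gamma+zR'_\gamma\big)E_\gamma\Big\|. \tag{7}$$

### A.2 Second moments

Let $q_\gamma$ be the product over the steps of $\mathbb EW_{ij}^2$. This factor equals $\xi^2P_{ij}$ or $\eta^2$, and it bounds $\mathbb E\bar W_{ij}^2$. Split a non-temporal path into spatial steps and monotone temporal stretches. With $\mathbf K=\mathbf K(\eta^2)$, this gives
$$\sum_{\substack{\gamma:\ i\to j\\ \text{non-temporal}}}r^{|\gamma|}q_\gamma\le r\xi\Big[\mathbf KU\sum_{s\ge0}\big(r\xi U^\top\mathbf KU\big)^sU^\top\mathbf K\Big]_{ij}\le C\,\frac{\theta_i\theta_j}{n}. \tag{8}$$
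The same bound holds for the oriented cycles rooted at $i=j$, since every cycle has a spatial step.

For a vector $f\ge0$, put $F_l=\sum_{\gamma\text{ ending at }l}r^{|\gamma|}q_\gamma f_{i_0}^2$. By (8),
$$F_l\le\sum_{i\text{ in the site of }l}f_i^2+C\,\frac{\theta_l}{n}\|f\|_\vartheta^2,\qquad\text{hence}\qquad\sum_l\vartheta_lF_l\le C\|f\|_\vartheta^2. \tag{9}$$

**Lemma 1.** *Let $f_\gamma$ be deterministic vectors with $\|f_\gamma\|\le f_{i_0}$, and let $\mathcal B$ be a deterministic subspace of bounded dimension. There are random variables $Z_k$, with $\mathbb EZ_k^2\le C(k+1)^2r^{-k}$, such that for all $z$, $v$ and $b\in\mathcal B$ the norms of*
$$\sum_{|\gamma|=k}\bar W_\gamma R_\gamma f_\gamma,\qquad\sum_{|\gamma|=k}\bar W_\gamma R'_\gamma f_\gamma,\qquad\sum_{\substack{|\gamma|=k\\ \text{non-temporal}}}\bar W_\gamma b_{i_k}f_\gamma$$
*are at most $Z_k\|f\|_\vartheta/\sqrt n$ times $N$, $\varepsilon_nN$ and $\|b\|_\vartheta$, respectively.*

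*Proof.* The first two sums are linear in the variables $v_l$ and $y_{lj}$, with coefficients that depend only on the graph. We may multiply the coefficient of $y_{lj}$ by the indicator that $lj$ is an edge. By Cauchy–Schwarz, each sum has norm at most
$$N\Big(\sum\vartheta_l^{-1}\|\text{coefficient}\|^2\Big)^{1/2}.$$

Products of $\bar W$ over different sets of spatial steps are orthogonal in $L^2$. A path is determined by its endpoints and its spatial steps, because the temporal edges form a forest. Within one coefficient, the endpoints lie on sites touched by the spatial steps or on the site of a prescribed node. So each set of spatial steps occurs at most $C(k+1)^2$ times. Up to this factor, the second moment of a coefficient is at most the sum of the second moments of its terms.

For the coefficient of $v_l$ in $R_\gamma$, we count the closing step $jl$ among the steps. For that of $y_{lj}$, the factor attached to $jl$ is independent of the rest, since $\gamma$ does not use this step.

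In $R_\gamma$, the path and its closing step consist of a path ending at $l$ followed by a cycle rooted at $l$. Thus (8) gives the first line of the table below. In each line, the expected weighted sum of squared coefficients is at most $C(k+1)^2r^{-k}$ times the bound shown.

| Term | Bound |
|---|---|
| $\bar W_{jl}v_l$ and $W_{jl}y_{lj}$ | $\sum_l\vartheta_l^{-1}F_l\,\theta_l^2/n$ |
| $P_{jl}v_l$ with $l=i_k$ | $\sum_l\vartheta_l^{-1}F_lP_{ll}^2$ |
| $P_{jl}v_l$ with $l=i_{k-1}$ | $\sum_{l,j}\vartheta_l^{-1}F_lP_{jl}^3$ |
| $P_{jl}y_{lj}$ | $\sum_{l,j}\vartheta_l^{-1}F_jP_{jl}^3$ |

By (9), the first line is at most $C\|f\|_\vartheta^2/n$. Since $P_{jl}\le2c\theta_j\theta_l/n$ and $\theta_j^2\le\varepsilon_n^2n$, each other line is at most $C\varepsilon_n^2\|f\|_\vartheta^2/n$.

For a fixed $b$, the same orthogonality and (8) bound the second moment of the third sum by $C(k+1)^2r^{-k}\|f\|_\vartheta^2\|b\|_\vartheta^2/n$. Apply this to a basis of $\mathcal B$ that is orthonormal for $\|\cdot\|_\vartheta$, and use Cauchy–Schwarz. ∎

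The series $\sum_kr^kZ_k$ is bounded in $L^2$, and its tail is small uniformly in $n$. Take $f_\gamma$ to be the coordinate at $i_0$ of a deterministic vector $f$, and use (6). Whenever $\bar H(z)v=b\in\mathcal B$, we obtain
$$\big|f^\top\big(v-\mathbf K(z\eta)b\big)\big|\le Z\,\frac{\|f\|_\vartheta}{\sqrt n}\,(N+\|b\|_\vartheta),\qquad\mathbb EZ^2\le C. \tag{10}$$
It remains to bound $N$.

### A.3 Short cycles

From now on, a *solution* is a triple $(z,a,v)$ with $|z|\le r$, $\|a\|\le1$ and $\bar H(z)v=b:=Ua$. Note that
$$\|b\|_\vartheta+\max_l\sqrt{\vartheta_l}\,\|b\|_\infty\le C\sqrt\Psi. \tag{11}$$

**Lemma 2.** *For fixed $k$, uniformly over all solutions,*
$$\Big\|\sum_{|\gamma|=k}\bar W_\gamma R_\gamma E_\gamma\Big\|\le o_P(1)\,N+O_P(\sqrt\Psi).$$

*Proof.* Constants may depend on $k$. Group the terms by the rooted oriented cycle $\kappa=(l,\dots,j,l)$ that they close. The norm is at most
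$$2\sum_\kappa|\bar W_\kappa|\,\|Y_\kappa\|\,(|v_l|+|y_{lj}|). \tag{12}$$
Here $Y_\kappa$ sums over the initial part of $\gamma$, from $i_0$ to $l$. It does not involve the steps of $\kappa$. Orthogonality and (8) give $\mathbb E\|Y_\kappa\|^2\le C\vartheta_l$.

A cycle with $s$ spatial steps runs through a cyclic sequence of $s$ sites. The expectation $\mathbb E|\bar W_\kappa|$ is at most $C$ times the product of $\theta^2/n$ over this sequence. Each sequence comes from boundedly many cycles, so $\sum_\kappa\mathbb E|\bar W_\kappa|\le C$. Cycles whose sequence repeats a site contribute only $O(\varepsilon_n^2)$ to this sum. For those cycles, the trivial bound
$$\sqrt{\vartheta_l}\,(|v_l|+|y_{lj}|)\le2N \tag{13}$$
shows that their part of (12) is $o_P(1)N$.

Now suppose that no site is repeated. Let $G'$ be the graph obtained by resampling the spatial steps of $\kappa$. It has the original law and is independent of $\bar W_\kappa$. With probability $1-O(\varepsilon_n^2)$, none of the resampled steps is an edge. On that event, $G'$ is the original graph with the spatial edges of $\kappa$ deleted.

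By (2), the vector $v$ then solves the equation of $G'$ with right-hand side $b+b'$, where $b'_i$ is the sum of $y_{ii'}$ over the deleted edges at $i$. We have $\|b'\|_\vartheta\le\sqrt2N$, and deleting edges does not increase $N$. Also, $b+b'$ lies in a deterministic subspace of bounded dimension.

Let $S$ be the set of all nodes of the sites visited by $\kappa$. Apply (10) in $G'$ with $f=e_i$ for each $i\in S$, and use (11). This gives
$$\sqrt{\vartheta_l}\,\big\|\big(\mathbf K(z\eta)^{-1}v-b'\big)|_S\big\|\le\varepsilon_nZ(N+\sqrt\Psi)+C\sqrt\Psi,$$
where $Z$ is a function of $G'$ with $\mathbb EZ^2\le C$.

The vector on the left is $H_S(z)\,v|_S$. Here $H_S$ is the Bethe-Hessian of the graph on $S$ formed by the temporal edges and the deleted edges. This graph has at most one cycle and one of finitely many shapes. By Section 3.1, $\|H_S(z)^{-1}\|\le C$.

Since $|y_{lj}|\le C(|v_l|+|v_j|)$, combining this with (13) yields
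$$\sqrt{\vartheta_l}\,(|v_l|+|y_{lj}|)\le X_\kappa N+C\sqrt\Psi .$$
Here $X_\kappa=\min(2,C\varepsilon_nZ)$ on the event above, and $X_\kappa=2$ otherwise. Thus $\mathbb EX_\kappa^2\le C\varepsilon_n^2$, and $(X_\kappa,Y_\kappa)$ is independent of $\bar W_\kappa$.

Insert this bound in (12). By Cauchy–Schwarz, the coefficient of $N$ has expectation $O(\varepsilon_n)$, and that of $\sqrt\Psi$ has expectation $O(1)$. ∎

### A.4 Conclusion

Apply Lemma 1 with $f_\gamma=E_\gamma$ and $f_i=\sqrt{2\vartheta_i}$, for which $\|f\|_\vartheta^2\le Cn$. In (7), the terms in $b$ contribute $O_P(\sqrt\Psi)$, and the terms in $R'$ contribute $o_P(1)N$. For the terms in $R$, use Lemma 2 when $k\le L$ and Lemma 1 when $k>L$. For every fixed $L$ and all solutions,
$$N\le O_P(\sqrt\Psi)+\Big(o_P(1)+C\sum_{k>L}r^kZ_k\Big)N .$$
By Markov's inequality, the bracket is below $1/2$ with probability as close to one as we like, once $L$ and then $n$ are large. Hence $N=O_P(\sqrt\Psi)$ uniformly over all solutions.

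Every multiple of a kernel vector of $\bar H(z)$ is a solution with $a=0$. The kernel is therefore trivial whp, for all $|z|\le r$ at once. The two estimates of Proposition 1 follow from $\|v\|\le N$ and (10). ∎

## B Proof of Theorem 1

Put $\Gamma_n(z)=zU^\top\bar H(z)^{-1}U$. Apply Proposition 1 to the columns of $U$ and to $\sigma/\sqrt n$. Since $\Psi/\sqrt n\to0$, (5) gives, in probability and uniformly for $|z|\le r$,
$$\Gamma_n(z)\to\Gamma(z),\qquad\frac{\sigma^\top\bar H(z)^{-1}U}{\sqrt n}\to\ell(z):=\sqrt{\xi c\lambda}\,\big(0,\ \mathbf 1^\top K(z\eta^2)\big). \tag{14}$$

### B.1 The eigenvalues of $B$

**Part (i).** We have
$$\det H(z)=\det\bar H(z)\,\det(I-\Gamma_n(z)).$$
Whp the first factor has no zero in $|z|\le r$, and the second converges uniformly to $p$. Rouché's theorem and (4) prove (i), since $r<1$ is arbitrary.

**Part (iii).** The bound $m_B\le m'$ follows from (i). An eigenvalue attached to a simple real zero is real, since otherwise its conjugate would be a second eigenvalue with the same limit.

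For the lower bound, take $r$ so close to $1$ that $\Gamma(r)$ has at least $m$ eigenvalues above $1$. Whp the same holds for $\Gamma_n(r)$. The matrix $\Gamma_n(z)$ is real symmetric on $[0,r]$ and vanishes at $0$. At least $m$ of its ordered eigenvalues must therefore cross $1$. A kernel of dimension $d$ gives a zero of the determinant of order at least $d$, so $m_B\ge m$.

By Rellich's theorem, the eigenvalues of $\Gamma(z)$ on $[0,1]$ form analytic branches starting from $0$. If $\Gamma'(z)\succ0$ on $[0,1)$, all branches have positive slope and $m'=m$. This is immediate for $T=1$.

In general, the derivative of $zK(zh)$ is the Toeplitz matrix with symbol
$$2\,\mathrm{Re}\,(1-\zeta)^{-2}-1,\qquad|\zeta|=zh.$$
The symbol is positive when $|(1-\zeta)^2-1|<1$, and hence when $zh<\sqrt2-1$. Taking $h=\eta$ and $h=\eta^2$ completes (iii).

### B.2 The eigenvalues of $H$

**A lower bound.** Whp $\bar H(r)\succ0$, by invertibility along $[0,r]$ and $\bar H(0)=I$. Since orthogonal projections are bounded by $I$,
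$$\bar H(r)\succeq U\big(U^\top\bar H(r)^{-1}U\big)^{-1}U^\top,\qquad\text{so}\qquad H(r)\succeq rU\big(\Gamma_n(r)^{-1}-I\big)U^\top .$$
For $r\in[1/2,1)$, formula (3) gives
$$\frac{1-\xi^2}{\xi}H=\frac{1-r^2\xi^2}{r\xi}H(r)+(1-r)\xi D+O(1-r), \tag{15}$$
where the error is in operator norm, with a constant independent of $r$.

Drop the positive term in $D$, and let $n\to\infty$ and then $r\to1$. Let $a_1,\dots,a_m$ be orthonormal eigenvectors of $\Gamma(1)$ with eigenvalues above $1$. Since $\Gamma(1)^{-1}-I\succeq-\sum_sa_sa_s^\top$, we obtain
$$H\succeq-\sum_{s=1}^m(Ua_s)(Ua_s)^\top-o_P(1)I. \tag{16}$$
In particular $\nu_{m+1}\ge-o_P(1)$.

**The local limit.** Contract each site to a vertex, and mark each spatial edge with its time. A site has type $\tau=(\theta,\sigma_1,\dots,\sigma_T)$, with limiting law $\pi$.

Consider the random tree whose root has law $\pi$, and in which the children attached at time $t$ to a site of type $\tau$ form a Poisson process of intensity
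$$w_t(\tau,\tau')\,\pi(d\tau'),\qquad w_t(\tau,\tau')=c\,\theta\theta'(1+\lambda\sigma_t\sigma'_t).$$
We use the standard local convergence of inhomogeneous random graphs [19, Chapter 3], in the following form. Take a bounded function of the marked neighborhood of fixed radius, continuous in the weights. Its average over the sites converges in probability to its expectation on this tree.

The time marks do not change the proof. Explorations from two uniform sites are whp disjoint trees with asymptotically Poisson offspring, and Chebyshev's inequality concludes.

**The edge of the bulk.** For each $d$, whp a positive fraction of the sites are centers of components that are stars with $d$ leaves, all attached at time $1$. On such a component, $H\succ0$. The vector with $Hv=e_o$ from Section 3.1, rooted at the time-$1$ node of the center, has $v^\top Hv=1$ and $\|v\|^2>d\xi^2$. Each such component therefore contributes an eigenvalue in $(0,1/(d\xi^2))$.

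**Negative directions.** Write $K=K(\eta)$, and let $\phi(\tau)\in\mathbb R^T$ be bounded and continuous. On the tree, define $X^0=\phi(\tau)$ and
$$X^{k+1}=\xi K\big(S^k-\mathbb E[S^k\mid\tau]\big),\qquad S^k=\sum_{\text{children }j}X^k_{t_j}(j)\,e_{t_j}.$$
Here $\tau$ is the type of the root, $t_j$ is the time of the edge to $j$, and $X^k(j)$ is computed in the subtree of $j$.

The covariance formula for Poisson sums shows by induction that the coordinates of $X^k$ and $X^{k'}$ are orthogonal given $\tau$, for $k\ne k'$. It also shows that the vectors $s^k=(\mathbb E[\theta(X^k_t)^2])_t$ satisfy
$$s^{k+1}=\xi^2c\Phi\,K(\eta^2)\,s^k.$$
By (1), they remain bounded.

Let $\beta_0=1$ and $\beta_{k+1}=(1-k/L)_+$ for $k\ge0$. Set
$$\psi=\sum_k\beta_kX^k,\qquad\tilde\psi=\sum_k\beta_{k+1}X^k .$$
Both have conditional mean $\phi$, and $\mathbb E\,\theta\|\psi-\tilde\psi\|^2\le C/L$.

Assign to every site the value of $\psi$ obtained by taking that site as the root. By (3), the quadratic form of $H$ per site is
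$$\mathcal Q=\mathbb E\,\psi^\top K^{-1}\psi+\frac1{1-\xi^2}\,\mathbb E\sum_{j}\big(\xi^2\psi_{t_j}(o)^2-\xi\,\psi_{t_j}(o)\psi_{t_j}(j)\big),$$
where $j$ ranges over the neighbors of the root $o$. Since $K_{tt}=1$, the first term equals
$$\mathbb E\,\phi^\top K^{-1}\phi+\xi^2c\,\mathbb E\,\theta\|\tilde\psi\|^2 .$$

By Mecke's formula, the second term is an integral against $w_t\,d\pi\,d\pi$, summed over $t$, for two independent trees joined at time $t$. The values at the ends of the new edge are $\psi_t+\xi\tilde\psi'_t$ and $\psi'_t+\xi\tilde\psi_t$, where primes refer to the second tree. Expand, and use the symmetry between the two trees. The integrand becomes
$$\frac{\xi^2}{1-\xi^2}(\psi_t-\tilde\psi_t)^2-\xi^2\tilde\psi_t^2-\xi\phi_t\phi'_t .$$
Since $\int w_t\,\pi(d\tau')=c\theta$, the terms in $\tilde\psi^2$ cancel.

Let $\mathsf u(\tau)=\sqrt{\xi c}\,\theta\,(I_T,\ \sqrt\lambda\,\mathrm{diag}\,\sigma)$, a $T\times2T$ matrix. We have obtained
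$$\mathcal Q=\mathbb E\,\phi^\top K^{-1}\phi-\|\mathbb E\,\mathsf u^\top\phi\|^2+O(1/L).$$
For $\phi=K\mathsf ua$, the main term is $a^\top(\Gamma(1)-\Gamma(1)^2)a$. This is negative definite on the span of $a_1,\dots,a_m$. It remains so when $\theta$ is truncated in $\phi$ at a high level, which makes $\phi$ bounded. Fix that level and then a large $L$, so that $\mathcal Q$ is negative definite on this span.

Finally, multiply $\psi$ by a continuous cutoff, the same for all $a$. We take it to vanish when the degree is large, when the value of $\psi$ for some $a_s$ is large, or when the neighborhood is not a tree. The terms of $\mathcal Q$ are absolutely integrable by the same Mecke computation. By dominated convergence, $\mathcal Q$ stays negative definite for a high enough cutoff.

Local convergence now applies. Whp it gives a linear map $a\mapsto v$ on an $m$-dimensional space with
$$v^\top Hv\le-\delta n\|a\|^2,\qquad\|v\|^2\le Cn\|a\|^2 .$$
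The min–max principle gives $\nu_m\le-\delta/C$ and completes (ii).

### B.3 The informative eigenvectors

Assume $\alpha>\alpha_c$. By (1), the largest eigenvalue of the second block of $\Gamma(1)$ is $\lambda/\xi=\alpha/\alpha_c>1$.

**Part (iv).** Choose $a_1$ to be a corresponding eigenvector, supported on the second block. Let $\Pi$ be the projection on the first $m$ eigenvectors of $H$. Its range contains a unit vector orthogonal to $Ua_2,\dots,Ua_m$. Testing (16) on that vector gives $\|\Pi Ua_1\|^2\ge\delta-o_P(1)$.

Truncate the weights in $Ua_1$. We obtain a vector $u_i=h_i\sigma_i/\sqrt n$ with $\|\Pi u\|^2\ge\delta/2$ whp. Here $h_i$ is a continuous function of the weight and time of $i$, bounded by a constant $M$. We now pass from $u$ to $\sigma$ by positivity.

Taking $r=1/2$ in (15) gives $H\succeq c_1D-C_1I$ whp, for constants $c_1,C_1>0$. Put $s=2C_1$, and let $\Delta$ be the diagonal part of $H+sI$. Then $H+sI\succeq c_2\Delta$ for some $c_2>0$. The matrix
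$$J=I-\Delta^{-1/2}(H+sI)\Delta^{-1/2}$$
has nonnegative entries and satisfies $J\preceq(1-c_2)I$. By Perron–Frobenius, $\|J\|\le1-c_2$.

Fix $k$ and let $F=(I+H/s)^{-k}$. Truncating the Neumann series of $J$ approximates $F$ in operator norm by a nonnegative matrix of finite range. Its entries are local functions of the unlabeled graph.

On the limiting tree, condition on the shape, times and weights. The expectation of $\sigma_i\sigma_j$ is then a product of factors $\lambda$ and $\eta$, and so is nonnegative. Local convergence therefore gives
$$u^\top Fu\le M^2\,\frac{\sigma^\top F\sigma}{n}+o_P(1).$$
To apply it to bounded functions, first set to zero the coordinates whose neighborhood is large or contains a cycle. This changes $u$ and $\sigma/\sqrt n$ arbitrarily little in norm.

By (ii), the eigenvalues of $F$ on the range of $\Pi$ lie between $(1-\delta/s)^{-k}$ and $2^k$. The others are at most $1+o_P(1)$. Hence
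$$\frac\delta2\,(1-\delta/s)^{-k}\le M^2\Big(T+2^k\,\frac{\|\Pi\sigma\|^2}{n}\Big)+o_P(1).$$
For a large fixed $k$, this bounds $\|\Pi\sigma\|^2/n$ away from zero whp. Since $\Pi$ has rank $m\le2T$, part (iv) follows.

**Part (v).** The largest eigenvalue of the second block of $\Gamma(z)$ increases strictly with $z$. It equals $1$ at some $z_*\in(0,1)$. Let $\mathcal N=\ker(I-\Gamma(z_*))$. This space contains a nonnegative Perron vector of the second block, so $\ell(z_*)$ does not vanish on $\mathcal N$.

We claim that $\Gamma'(z_*)$ is positive definite on $\mathcal N$.

- If $m'=m$, each of the $m$ branches ending above $1$ crosses $1$ exactly once, with positive slope. No other branch meets $1$ in $(0,1)$. The slopes at $z_*$ are the eigenvalues of $\Gamma'(z_*)$ compressed to $\mathcal N$, which proves the claim.
- If $m'>m$, then $\eta>0$. We exclude the values of $\lambda$ for which the first block of $\Gamma(z_*)$ has eigenvalue $1$. They are finitely many, because $z_*$ is strictly monotone in $\lambda$ and the first block does not involve $\lambda$. For all other values, $\mathcal N$ is spanned by the positive Perron vector, and the claim is immediate.

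Let $d=\dim\mathcal N$. By the claim and (14), whp $d$ ordered eigenvalues of $\Gamma_n(z)$ cross $1$, at real points $z_1,\dots,z_d$ tending to $z_*$. Choose unit vectors $a^{(1)},\dots,a^{(d)}$ with $\Gamma_n(z_s)a^{(s)}=a^{(s)}$. They lie within $o_P(1)$ of $\mathcal N$.

If $z_s\ne z_{s'}$, symmetry gives
$$a^{(s)\top}\,\frac{\Gamma_n(z_s)-\Gamma_n(z_{s'})}{z_s-z_{s'}}\,a^{(s')}=0 .$$
By Cauchy's estimates, the difference quotient tends to $\Gamma'(z_*)$. When several points coincide, choose their vectors orthogonal for the form $\Gamma'(z_*)$.

The $d$ vectors are thus asymptotically orthogonal for a scalar product on $\mathcal N$. Whp one of them, say $a$ at the point $z$, satisfies $|\ell(z_*)a|\ge\delta$.

Set $v=\bar H(z)^{-1}Ua$. Then
$$H(z)v=U(I-\Gamma_n(z))a=0,$$
so $v/z$ is the node vector of an eigenvector of $B$ with real eigenvalue $1/z>1$. By (14), $|\langle v,\sigma\rangle|\ge\delta\sqrt n/2$ whp. By Proposition 1, $\|v\|=O_P(\sqrt\Psi)$. This proves (v). ∎
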